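# Exact rates for imputation and refitting in the functional linear model with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study functional principal components regression when responses that are missing at random are imputed from the complete cases and the slope is refitted on the completed sample, once or several times. For Gaussian errors, Gaussian curves with polynomially decaying eigenvalues, and a missing fraction bounded away from one, we determine the exact order of the worst-case prediction error. When all stages use the same number of components, $t$ refits preserve the complete-data rate over the whole smoothness scale if and only if the expected number of missing responses is $O(n^{1-1/(2t+2)}/\log n)$. For one refit the threshold is $n^{3/4}/\log n$, whereas the known sufficient condition was $o(n^{1/2})$. Imputing with $\sqrt n$ components removes the restriction. For convex eigenvalue sequences and a class of fixed mechanisms that includes logistic ones, the first refit improves the exponent of the rate for very smooth slopes, and later refits do not.

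*Keywords:* Functional linear model, Missing at random, Regression imputation, Principal components regression, Saturation.
*2020 MSC:* 62R10, 62D10, 62G20, 62J05.

## 1. Introduction

Regression on principal components is a standard way of fitting the functional linear model

$$Y=\langle\theta,X\rangle+\varepsilon, \tag{1}$$

where the curve $X$ and the unknown slope $\theta$ belong to a separable Hilbert space $H$, and $\varepsilon$ is a real error. Its theory for complete data is well developed (see [3, 6, 11]). One of its attractions is that it does not saturate: unlike that of ridge regression, its rate keeps improving as $\theta$ becomes smoother (see [1]).

For responses missing at random (MAR), Crambes and Henchiri [5] proposed to fit the complete cases, impute the missing responses, and fit again on the completed sample. They state that the refitted estimator predicts at the complete-data rate if $o(\sqrt n)$ of the $n$ responses are missing. The method is extended to partially observed curves in [4]. The simulations of [10] suggest that refitting can improve on the complete-case fit when the numbers of components are well chosen.

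For ordinary least squares such an improvement is impossible. The refit returns the complete-case estimator, and the incomplete cases carry no information on the regression (see [14]). We therefore ask what the refit gains in the functional model, and how many missing responses it can absorb.

Consider Gaussian curves and errors, eigenvalues of order $j^{-a}$, and slopes of smoothness $s$. Let a response be missing with probability at most $q$, with $q$ bounded away from one. Use $K$ components for the first fit and $k\le K$ components for each of $t$ refits. We prove that the worst-case prediction error is of exact order

$$k^{-2s}+\frac kn+\big(q\log(e/q)\big)^{2t+2}K^{-2a}.$$

The last term arises because selection tilts the eigenfunctions of the complete cases. It does not decrease with $s$, so the method saturates under MAR. Each refit reduces this term by a factor of order $q^2\log^2(e/q)$, which gives the thresholds $n^{1/2}/\log n$, $n^{3/4}/\log n$, $n^{5/6}/\log n,\dots$ for the number of missing responses. We also find the exact rates under a class of fixed mechanisms. These show that the expansion of the imputation error in [5, Theorem 2.1] does not hold under MAR alone.

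Several ingredients come from earlier work. Alternating imputation and least squares goes back to [12], and the contraction of this iteration by the fraction of missing information is classical [8]. MAR is also a form of covariate shift. Under a bounded density ratio, ridge regression is optimal over balls [15], which is our case $s=a/2$. Unweighted spectral methods are optimal when smoothness is measured in the covariance of the *labelled* data [9]. Here, as in [5], it is measured in the covariance of $X$, which does not depend on the mechanism. The advice to undersmooth an imputation model appears in [17] for ridge regression. To our knowledge, none of these works gives the thresholds above or lower bounds for the refitted estimator. Our lower bounds concern this family of estimators, not all estimators.

Section 2 defines the estimators and states the results. Section 3 applies them to a simulation design of [5]. The proofs are in Section 4.

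## 2. Imputation and refitting

### 2.1. Functional principal components regression on a completed sample

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $\delta=1$ if $Y$ is available and $\delta=0$ otherwise. The MAR condition is $\mathbb P(\delta=1\mid X,Y)=p(X)$, and we call $p$ the mechanism. Write $(f\otimes g)u=\langle g,u\rangle f$ and $\Gamma=\mathbb E(X\otimes X)$. We assume the following.

**(A.1)** $\Gamma$ has an orthonormal basis of eigenfunctions $(v_j)_{j\ge1}$, with nonincreasing eigenvalues $\lambda_j\asymp j^{-a}$ for some $a>1$.

**(A.2)** $X$ is centred Gaussian, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.

By MAR, $\varepsilon$ is then independent of $(X,\delta)$. Put

$$\widehat\Gamma=\frac1n\sum_{i=1}^n X_i\otimes X_i,\qquad \widehat\Gamma_{obs}=\frac1n\sum_{i=1}^n\delta_iX_i\otimes X_i,\qquad \widehat\Gamma_{mis}=\widehat\Gamma-\widehat\Gamma_{obs}.$$

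For a positive operator $B$ with ordered eigenpairs $(\mu_j,u_j)$, let $B^{[l]}=\sum_{j\le l,\ \mu_j>0}\mu_j^{-1}u_j\otimes u_j$ and $\|u\|_B^2=\langle u,Bu\rangle$. Given $k\le K$, define

$$\widehat\theta_0=\widehat\Gamma_{obs}^{[K]}\,\frac1n\sum_{i=1}^n\delta_iY_iX_i,\qquad 
\widehat\theta_{t+1}=\widehat\Gamma^{[k]}\,\frac1n\sum_{i=1}^n\Big(\delta_iY_i+(1-\delta_i)\langle\widehat\theta_t,X_i\rangle\Big)X_i. \tag{2}$$

When $t=0$ we always set $k=K$. For $K=k$, $\widehat\theta_0$ gives the imputed values of [5, eq. (8)], and $\widehat\theta_1$ is the estimator of [5, eq. (10)]. The loss and the mean square prediction error at an independent curve are

$$\ell_t=\|\widehat\theta_t-\theta\|_\Gamma^2,\qquad R_t=\mathbb E\,\ell_t=\mathbb E\langle\widehat\theta_t-\theta,X_{new}\rangle^2 .$$

Fix $L>0$. For $a/2\le s<\infty$, let

$$\mathcal S_s=\Big\{\theta:\ \sum_{j\ge1} j^{2s}\lambda_j\langle\theta,v_j\rangle^2\le L^2\Big\}.$$

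We close the scale with $\mathcal S_\infty=\bigcap_s\mathcal S_s$, the segment with endpoints $\pm\theta^\star$, where $\theta^\star=L\lambda_1^{-1/2}v_1$. The complete-data rate on $\mathcal S_s$ is $n^{-2s/(2s+1)}$ (see [16]). For $s=\infty$ this is read as $n^{-1}$, and $k^{-s}$ is read as $0$.

### 2.2. Operatorial point of view

Let $\Gamma_{mis}=\mathbb E[(1-\delta)X\otimes X]$ and $\Gamma_{obs}=\Gamma-\Gamma_{mis}$. The *fraction of missing information* $\rho$ is the smallest number such that $\Gamma_{mis}\le\rho\Gamma$. Fix $q_0<1$. For $0<q\le q_0$ we consider two classes of mechanisms, each with an associated number $r$:

$$\mathcal M(q)=\{p:\ \mathbb P(\delta=0)\le q\},\quad r=q\log(e/q);\qquad\quad \mathcal M'(q)=\{p:\ 1-p\le q\},\quad r=q .$$

On $\mathcal M'(q)$ we have $\rho\le q$. On $\mathcal M(q)$, let $Z$ be standard normal with density $\phi$, and let $\mathbb P(|Z|>z_q)=q$. Among events of probability at most $q$, the tails carry the largest second moment of a normal variable, so

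$$\rho\le\mathbb E\big[Z^2\mathbb 1_{\{|Z|>z_q\}}\big]=q+2z_q\phi(z_q),\qquad z_q\phi(z_q)\asymp q\log(e/q). \tag{3}$$

In both classes, therefore, $\rho\le Cr$ and $\rho\le\rho_0$ for some $\rho_0<1$ depending only on $q_0$.

Single-index mechanisms play a special role. They have the form

$$1-p(X)=G(\xi),\qquad \xi=\sum_j w_j\lambda_j^{-1/2}\langle X,v_j\rangle,\qquad \sum_j w_j^2=1. \tag{4}$$

Put $\tau=\mathbb EG(\xi)$, $\kappa=\mathbb E[G(\xi)(\xi^2-1)]$ and $h=\sum_jh_jv_j$, where $h_j=\lambda_j^{1/2}w_j$. Since $X-\xi h$ is independent of $\xi$,

$$\Gamma_{mis}=\tau\Gamma+\kappa\,h\otimes h . \tag{5}$$

If $\kappa>0$, then $\rho=\tau+\kappa=\mathbb E[G(\xi)\xi^2]<1$.

Throughout, $t\ge0$ and $s\in[a/2,\infty]$ are fixed. The constants $c,C,k_0,n_0$, and those implied by $\asymp$, may depend on $t,s,L,\sigma,q_0$ and the constants in (A.1). They never depend on $n,k,K$ or $q$. We always take $n\ge n_0$ and $k_0\le k\le K\le n$, with $n_0$ and $k_0$ large enough.

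### 2.3. Prediction under the least favourable mechanism

**Theorem 2.1.** *Assume (A.1) and (A.2), and let $\mathcal M$ be $\mathcal M(q)$ or $\mathcal M'(q)$, with its associated $r$. Then*

$$\sup_{\theta\in\mathcal S_s}\ \sup_{p\in\mathcal M}R_t\ \asymp\ k^{-2s}+\frac kn+r^{2t+2}K^{-2a}. \tag{6}$$

**Remark 1.** No spacing of the eigenvalues is needed, and the upper bound on $\mathcal M(q)$ does not require $p$ to be bounded away from zero. The last term is not caused by a lack of overlap: on $\mathcal M(q)$ it is attained at $\theta^\star$ by a mechanism with $p\ge1/2$.

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the following hold.*

*(i) If $K=k$, then*

$$\min_k\ \sup_{\theta\in\mathcal S_s}\ \sup_{p\in\mathcal M}R_t\ \asymp\ n^{-2s/(2s+1)}+\frac{(nr^{2t+2})^{1/(2a+1)}}{n}. \tag{7}$$

*For $s\le a$ this is the complete-data rate. For $s>a$ it is the complete-data rate if and only if*

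$$r=O\Big(n^{-\frac{s-a}{(2s+1)(t+1)}}\Big),$$

*where the exponent is read as $-1/(2t+2)$ if $s=\infty$.*

*(ii) If $t=1$, $K=\lceil\sqrt n\rceil$ and $k\asymp n^{1/(2s+1)}$, the complete-data rate holds uniformly over $\mathcal S_s$ and $\mathcal M(q_0)$.*

For fixed $q$, part (i) gives the rate $n^{-2a/(2a+1)}$ for every $s\ge a$. Table 1 gives the thresholds when $q$ decreases with $n$.

*Table 1: Largest order of $nq$ for which the complete-data rate holds for every $s\in[a/2,\infty]$, when $K=k$.*

| Estimator | $\mathcal M(q)$ | $\mathcal M'(q)$ |
|---|---|---|
| Complete cases | $n^{1/2}/\log n$ | $n^{1/2}$ |
| One refit | $n^{3/4}/\log n$ | $n^{3/4}$ |
| $t$ refits | $n^{1-1/(2t+2)}/\log n$ | $n^{1-1/(2t+2)}$ |

In probability, the upper bound needs only the moment condition used in [5].

**Proposition 2.3.** *Assume (A.1) and $\mathbb E\|X\|^4<\infty$. Let $\varepsilon$ be centred, of finite variance and independent of $(X,\delta)$. Let the mechanism, which may vary with $n$, satisfy $\rho\le\rho_0<1$. If $\theta\in\mathcal S_s$ and $K=o(n^{1/(2a)})$, then*

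$$\ell_t=O_{\mathbb P}\big(k^{-2s}+k/n+\rho^{2t+2}K^{-2a}\big).$$

### 2.4. Prediction under a fixed mechanism

We now fix the mechanism and allow the constants to depend on it. We add two assumptions, the first of which is also made in [5].

**(A.3)** The sequence $(\lambda_j)$ is convex.

**(A.4)** The mechanism has the form (4), with $\kappa>0$ and $w_j^2\asymp j^{-1-2\gamma}$ for some $\gamma\ge1/2$.

Put $\bar s_0=a+\gamma$, and $\bar s_t=a+2\gamma$ for $t\ge1$.

**Theorem 2.4.** *Under (A.1)–(A.4), with $K=k$,*

$$\sup_{\theta\in\mathcal S_s}R_t\ \asymp\ k^{-2\min(s,\bar s_t)}+\frac kn .$$

The first refit thus doubles the benefit drawn from the smoothness $\gamma$ of the mechanism. It strictly improves the best exponent whenever $s>a+\gamma$. No fixed number of further refits improves it again.

In practice $k$ is chosen from the data. The last result shows that no such choice, including cross-validation, avoids saturation.

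**Theorem 2.5.** *Let $K=k$ and $\theta=\theta^\star$. In the setting of Theorem 2.1, there is a mechanism in $\mathcal M$ for which*

$$\mathbb E\min_{k_0\le k\le n}\ell_t\ \ge\ c\,n^{-1}(1+nr^{2t+2})^{1/(2a+1)}.$$

*In the setting of Theorem 2.4, the left-hand side is at least $c\,n^{-2\bar s_t/(2\bar s_t+1)}$.*

## 3. Illustration

Consider the logistic mechanism $\operatorname{logit}p(X)=\langle\alpha,X\rangle+\alpha_0$, with $\alpha\neq0$ and $\alpha_0>0$. It has the form (4), with $w_j$ proportional to $\lambda_j^{1/2}\langle\alpha,v_j\rangle$. With $y=\|\alpha\|_\Gamma\,x$,

$$G(x)+G(-x)=\frac{2+2e^{\alpha_0}\cosh y}{1+e^{2\alpha_0}+2e^{\alpha_0}\cosh y}.$$

This is strictly increasing in $|x|$, so $\kappa=\operatorname{Cov}(G(\xi),\xi^2)>0$.

In the first simulation model of [5], $X$ is Brownian motion on $[0,1]$, $\alpha(u)=\sin(2\pi u)$ and $\alpha_0\in\{0.2,1,2\}$. With $f_j=(j-\frac12)\pi$,

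$$\lambda_j=f_j^{-2},\qquad v_j(u)=\sqrt2\sin(f_ju),\qquad \langle\alpha,v_j\rangle=\frac{2\sqrt2\,\pi(-1)^{j-1}}{f_j^2-4\pi^2}.$$

Hence (A.1)–(A.4) hold with $a=2$ and $\gamma=5/2$. For the slope $\theta^\star$, a multiple of $\sin(\pi u/2)$, the best rates are as follows.

| Estimator | Best rate |
|---|---|
| Complete cases | $n^{-9/10}$ |
| Any fixed number $t\ge1$ of refits, with $K=k$ | $n^{-14/15}$ |
| One refit, with $K=\lceil\sqrt n\rceil$ | $n^{-1}$ |

**Remark 2.** Given $\delta_i=0$, the curve $X_i$ is independent of $\widehat\theta_0$ and has second moment operator $\Gamma_{mis}/\tau\ge\Gamma$. So at $\theta^\star$ the mean square error of an imputed value is at least $ck^{-9}$. The expansion in [5, Theorem 2.1] would give $O(k/n)$, which is incompatible with this when $k\to\infty$ and $k=o(n^{1/10})$. Its proof identifies the eigenfunctions of $\Gamma_{obs}$ with those of $\Gamma$, which is valid when $p$ is constant. The slope $\sin(4\pi u)$ simulated in [5] has an approximation error of order $k^{-5}$, which hides the effect.

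## 4. Proof of the results

### 4.1. Proof of Theorem 2.1

Let $\mathcal D$ be the $\sigma$-field generated by the pairs $(X_i,\delta_i)$. Let $P$ and $P_o$ be the orthogonal projections onto the ranges of $\widehat\Gamma^{[k]}$ and $\widehat\Gamma_{obs}^{[K]}$. Put $Q=I-P$, $Q_o=I-P_o$ and

$$T=\widehat\Gamma^{[k]}\widehat\Gamma_{mis},\qquad U=\frac1n\sum_i\delta_i\varepsilon_iX_i .$$

By (2), $\widehat\theta_t-\theta=b_t+N_t$, where

$$b_0=-Q_o\theta,\quad b_{t+1}=-Q\theta+Tb_t,\qquad N_0=\widehat\Gamma_{obs}^{[K]}U,\quad N_{t+1}=\widehat\Gamma^{[k]}U+TN_t. \tag{8}$$

Given $\mathcal D$, the bias $b_t$ is fixed and the noise $N_t$ is centred. We write

$$\lambda=\lambda_K,\qquad \Lambda_l=\Gamma+\lambda_lI,\qquad |u|_l=\|\Lambda_l^{1/2}u\|.$$

Thus $\|u\|_\Gamma\le|u|_K\le|u|_k$ and $\|u\|\le\lambda_l^{-1/2}|u|_l$. Finally, set

$$\omega=\|\widehat\Gamma_{obs}-\Gamma_{obs}\|+\|\widehat\Gamma_{mis}-\Gamma_{mis}\|.$$

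Bounding operator norms by Hilbert–Schmidt norms gives $\mathbb E\omega^2\le4\mathbb E\|X\|^4/n$. The proof rests on four lemmas, which hold uniformly over mechanisms with $\rho\le\rho_0$.

**Lemma 4.1.** *There is an event $\mathcal E\in\mathcal D$ with $\mathbb P(\mathcal E^c)\le Ce^{-cn}$ on which, for every $l\le n$ and $B\in\{\widehat\Gamma,\widehat\Gamma_{obs}\}$,*

$$B\le C\Lambda_l,\qquad \Lambda_l\le C(B+\lambda_lI),\qquad \|B^{[l]}\|\le C/\lambda_l. \tag{9}$$

*Moreover, $\mathbb E[\ell_t\mathbb 1_{\mathcal E^c}]\le Ce^{-cn}$ for $\theta\in\mathcal S_s$.*

**Lemma 4.2.** *On $\mathcal E$, for $\theta\in\mathcal S_s$,*

$$|b_t|_K\le C(k^{-s}+\omega+\rho^{t+1}\lambda),\qquad \mathbb E(\|N_t\|_\Gamma^2\mid\mathcal D)\le Ck/n .$$

**Lemma 4.3.** *On $\mathcal E$, for every $\theta$, we have $\mathbb P(\ell_t\le ck/n\mid\mathcal D)\le e^{-k}$.*

**Lemma 4.4.** *Let $\theta=v_1$, and let the mechanism have the form (4) with $\kappa>0$ and $w_1$ bounded below by a positive constant. There is an integer constant $M$ such that, with $S$ the projection onto the closed span of $\{v_j:j>MK\}$, the following hold on $\mathcal E$.*

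*(a) $\|b_0\|_\Gamma\ge c\kappa\|Sh\|_\Gamma-C\omega$.*

*(b) $\|b_t\|_\Gamma\ge c\,\tau^{t-1}\kappa^2\|Sh\|^2-C\omega$ for $t\ge1$.*

*(c) If $w_1=w_{j_*}=2^{-1/2}$ for some $j_*>MK$, then $\|b_t\|_\Gamma\ge c\kappa^{t+1}\lambda_{j_*}-C\omega$ for $t\ge0$.*

Lemmas 4.1 and 4.2 and the bound $\rho\le Cr$ give the upper bound in (6). We bound the supremum from below by each of the three terms in turn.

First, $\widehat\theta_t$ lies in a $\mathcal D$-measurable subspace $V$ of dimension at most $k$. We have $\sum_{j\le2k}\operatorname{dist}^2(v_j,\Gamma^{1/2}V)\ge k$. For $s<\infty$, averaging over the slopes $Lj^{-s}\lambda_j^{-1/2}v_j$, $j\le 2k$, gives $\sup_\theta R_t\ge L^2(2k)^{-2s}/2$ for every mechanism.

Second, Lemma 4.3 gives $R_t\ge ck/n$ for every slope and mechanism.

Third, apply Lemma 4.4(c) with $j_*=MK+1$ and

$$G(\xi)=\tfrac12\mathbb 1_{\{|\xi|>z_q\}}\ \text{ for }\mathcal M(q),\qquad G(\xi)=q\,\mathbb 1_{\{|\xi|>1\}}\ \text{ for }\mathcal M'(q).$$

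Then $\kappa$ equals $z_q\phi(z_q)$ or $2q\phi(1)$ respectively, so $\kappa\asymp r$. As $b_t$ is linear in $\theta$, we obtain at $\theta^\star$

$$R_t\ge\mathbb E\big[\|b_t\|_\Gamma^2\mathbb 1_{\mathcal E}\big]\ge c\,r^{2t+2}K^{-2a}-C/n .$$

Since also $R_t\ge c/n$, the term $C/n$ can be dropped at the price of a smaller constant. ∎

### 4.2. Proof of Lemma 4.1

We use [13, Theorem 9]. Let $W$ be a centred random element of $H$ with trace class covariance $\Sigma$, and suppose that $\|\langle W,u\rangle\|_{\psi_2}\le C_1\|\langle W,u\rangle\|_{L^2}$ for all $u$. If $\|\Sigma\|\le1$ and $x\ge1$, then with probability at least $1-e^{-x}$ the empirical second moment operator of $n$ copies is within $C(\sqrt y+y)$ of $\Sigma$ in operator norm. Here $y=(\operatorname{tr}\Sigma+x)/n$, and $C$ depends only on $C_1$.

Take $W=\pm\,\delta\,(\Gamma+M_0\lambda_nI)^{-1/2}X$, with an independent random sign. The moment condition holds because $X$ is Gaussian and $\Gamma_{obs}\ge(1-\rho_0)\Gamma$. By (A.1), $\operatorname{tr}\Sigma\le CM_0^{-1/a}n$. For a large constant $M_0$ and $x=cn$ with $c$ small, the deviation is at most $(1-\rho_0)/2$. The same argument applies with $\delta\equiv1$. Hence, with probability at least $1-2e^{-cn}$,

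$$\Gamma\le C(\widehat\Gamma_{obs}+\lambda_nI),\qquad \widehat\Gamma\le C(\Gamma+\lambda_nI).$$

As $\widehat\Gamma_{obs}\le\widehat\Gamma$, the first two inequalities in (9) follow.

Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_n$ be the eigenvalues of the Gram matrix $(n^{-1}\langle X_i,X_{i'}\rangle)$. This matrix dominates $n^{-1}\lambda_{9n}\mathbf Z\mathbf Z^\top$, where $\mathbf Z$ is the $n\times9n$ standard Gaussian matrix of normalized scores. By [7, Theorem II.13], the least singular value of $\mathbf Z$ is below $3\sqrt n-\sqrt n-x$ with probability at most $e^{-x^2/2}$. So $\widehat\lambda_n\ge\lambda_{9n}\ge c\lambda_n$ with probability at least $1-e^{-n/2}$. Let $\mathcal E$ be the intersection of these events.

The Gram matrix of the complete cases is a principal submatrix of the full one. Hence every positive eigenvalue of $\widehat\Gamma_{obs}$, as of $\widehat\Gamma$, is at least $\widehat\lambda_n$. By the min–max principle, on $\mathcal E$ every positive eigenvalue among the first $l$ is at least $\max(\lambda_l/C-\lambda_n,\,c\lambda_n)\ge c'\lambda_l$. This proves (9).

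Finally, let $\overline{Y^2}=n^{-1}\sum_iY_i^2$. Each step in (2) is a least squares fit on a subspace, so

$$\|\widehat\theta_0\|^2\le\overline{Y^2}/\widehat\lambda_n,\qquad \|\widehat\theta_{t+1}\|_{\widehat\Gamma}^2\le\overline{Y^2}+\|\widehat\theta_t\|_{\widehat\Gamma}^2 .$$

Therefore $\|\widehat\theta_t\|^2\le(t+1)\overline{Y^2}\,\widehat\lambda_1\widehat\lambda_n^{-2}$. We have $\widehat\lambda_n^{-1}\le n\lambda_{9n}^{-1}\operatorname{tr}(\mathbf Z\mathbf Z^\top)^{-1}$, and each diagonal entry of this inverse is distributed as $1/\chi^2_{8n+1}$. Since $\|\theta\|\le C$ on $\mathcal S_s$, Hölder's inequality gives $\mathbb E\ell_t^2\le n^C$ for $n\ge n_0$. The Cauchy–Schwarz inequality proves the last claim. ∎

### 4.3. Proof of Lemma 4.2

Let $(B,l)$ be $(\widehat\Gamma,k)$ or $(\widehat\Gamma_{obs},K)$, and let $Q_B$ be $Q$ or $Q_o$ accordingly. By (9) and the min–max principle, $\|BQ_B\|\le C\lambda_l$. Using (9) again,

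$$\|\Lambda_l^{1/2}Q_B\|\le C\lambda_l^{1/2},\qquad \|\Lambda_l^{1/2}(B^{[l]})^{1/2}\|\le C. \tag{10}$$

Fix $\nu\in(0,1/2]$. Choose a constant $M_1>1$ with $\|BQ_B\|\le\nu M_1\lambda_l$, and let $J$ be the largest index with $\lambda_J\ge M_1\lambda_l$. For $l\ge k_0$ we have $1\le J\asymp l$.

For $u\in\operatorname{span}(v_1,\dots,v_J)$, we have $Q_Bu=Q_B(\Gamma-B)\Gamma^{-1}u+BQ_B\Gamma^{-1}u$. Iterating gives the usual series solution of a Sylvester equation (see [2, Section VII.2]):

$$Q_Bu=\sum_{i\ge0}B^iQ_B(\Gamma-B)\Gamma^{-i-1}u. \tag{11}$$

Put $\Delta=\|\Lambda_l^{-1/2}(\Gamma-B)\Lambda_l^{-1/2}\|$, which is at most $C$ by (9). By (10), the $i$th term of (11) has norm at most $C\nu^i\lambda_l^{1/2}\Delta\|\Gamma^{-1/2}u\|$. A second use of (10) gives $|Q_Bu|_l\le C\lambda_l\Delta\|\Gamma^{-1/2}u\|$.

Take for $u$ the projection of $\theta\in\mathcal S_s$ on the first $J$ eigenfunctions. Since $2s\ge a$,

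$$\lambda_l\|\Gamma^{-1/2}u\|\le C(\lambda_l+l^{-s}),\qquad \lambda_l^{1/2}\|\theta-u\|\le Cl^{-s}. \tag{12}$$

Hence $|Q_B\theta|_l\le C(l^{-s}+\lambda_l\Delta)$.

Put $\widehat\rho=\min(1,\rho+\omega/\lambda)$. We have $\Delta\le\omega/\lambda_k$ for $B=\widehat\Gamma$, and $\Delta\le C\widehat\rho$ for $B=\widehat\Gamma_{obs}$. Thus

$$|Q\theta|_k\le C(k^{-s}+\omega),\qquad |b_0|_K\le C(K^{-s}+\lambda\widehat\rho). \tag{13}$$

By (10), $\|\Lambda_K^{1/2}\widehat\Gamma^{[k]}\Lambda_K^{1/2}\|\le C$. Also $\widehat\Gamma_{mis}\le C\widehat\rho\,\Lambda_K$. It follows that

$$|Tb|_K\le C\widehat\rho\,|b|_K\qquad(b\in H). \tag{14}$$

The bound on $b_t$ follows from (8), (13), (14) and the inequality $\lambda\widehat\rho^{\,t+1}\le C(\lambda\rho^{t+1}+\omega)$.

For the noise, set $V_1=(\widehat\Gamma^{[k]})^{1/2}U$ and $V_2=(\widehat\Gamma_{obs}^{[K]})^{1/2}U$. Their conditional covariances are at most $\sigma^2P/n$ and $\sigma^2P_o/n$. By (8), (10) and (14),

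$$\Gamma^{1/2}N_t=F_1V_1+F_2V_2,\qquad \|F_1\|+\|F_2\|\le C, \tag{15}$$

where $F_1,F_2$ are $\mathcal D$-measurable. So the conditional covariance of $\Gamma^{1/2}N_t$ has norm at most $C/n$. Its rank is at most $k$, so its trace is at most $Ck/n$. ∎

### 4.4. Proof of Lemma 4.3

Write $\widehat\theta_t=F\mathbf y$, where $\mathbf y=n^{-1/2}(Y_i)_{\delta_i=1}$ and $F$ is linear and $\mathcal D$-measurable. Put $\mathbf x(u)=n^{-1/2}(\langle X_i,u\rangle)_{\delta_i=1}$. Then $F\mathbf x(u)-u$ is the bias for the slope $u$. By (8), (10) and (14), its $\Gamma$-norm is at most $C\lambda_k^{1/2}\|u\|$.

Let $d=\lfloor c_1k\rfloor\ge1$, with $c_1$ a small constant, and let $u\in\operatorname{span}(v_1,\dots,v_d)$. The last bound is then at most $\|u\|_\Gamma/2$. Moreover, $\|\mathbf x(u)\|\le C\|u\|_\Gamma$ by (9). Therefore

$$\tfrac12\|u\|_\Gamma^2\le\langle\Gamma u,F\mathbf x(u)\rangle\le C\|F^*\Gamma u\|\,\|u\|_\Gamma .$$

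It follows that

$$\operatorname{Var}(\langle\Gamma u,\widehat\theta_t\rangle\mid\mathcal D)=\frac{\sigma^2}{n}\|F^*\Gamma u\|^2\ge \frac cn\|u\|_\Gamma^2 .$$

So, given $\mathcal D$, the vector $(\lambda_j^{1/2}\langle v_j,\widehat\theta_t\rangle)_{j\le d}$ is Gaussian with covariance at least $cI_d/n$. Bounding its density by its maximum, we see that it falls in any given ball of squared radius $c_2k/n$ with probability at most $(Cc_2k/d)^{d/2}$. This is at most $e^{-k}$ for $c_2$ small enough. ∎

### 4.5. Proof of Lemma 4.4

The main terms in (a)–(c) are $O(\lambda)$. After enlarging $C$, we may therefore assume that $\omega\le c_1\lambda$ for a small constant $c_1$.

Put $A=\widehat\Gamma_{obs}/(1-\tau)$, which has the same eigenfunctions as $\widehat\Gamma_{obs}$, and $\eta=\kappa/(1-\tau)\in[\kappa,1)$. By (5),

$$A=\Gamma-\eta\,h\otimes h+D,\qquad \|D\|\le C\omega .$$

Let $z=Q_oh$ and $x=Q_ov_1=-b_0$. By (13) with $s=\infty$, we have $|x|_K\le C\lambda$ and $|Qv_1|_K\le C\omega$. Applying $Q_o$ to $Av_j$ gives

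$$(\lambda_j-A)Q_ov_j=\eta h_jz-Q_oDv_j. \tag{16}$$

*Step 1: lower bounds on $z$.* By (9), we can choose $M$ so that $\|\Gamma S\|$ is at most $\frac12$ of both $\|A^{[K]}\|^{-1}$ and $\|\widehat\Gamma^{[k]}\|^{-1}$. Iterating the identity $SP_o=\Gamma SP_oA^{[K]}-S(\Gamma-A)A^{[K]}$ gives

$$SP_o=-\sum_{i\ge0}\Gamma^iS(\eta\,h\otimes h-D)(A^{[K]})^{i+1}.$$

Hence

$$Sz=Sh+\eta\sum_{i\ge0}\big\langle h,(A^{[K]})^{i+1}h\big\rangle\,\Gamma^iSh+e,$$

where $e=Se$ and $\|e\|\le2\|D\|\,\|A^{[K]}h\|$. Since $\|\Lambda_K^{-1/2}h\|\le1$, (10) gives $\|e\|\le C\omega\lambda^{-1/2}$.

All coefficients in the sum are nonnegative. So each coordinate of $Sz-e$ in the basis $(v_j)$ is at least as large in absolute value as that of $Sh$. Using $\|Sh\|\le\lambda^{1/2}$, we get

$$\|z\|^2\ge\|Sh\|^2-C\omega,\qquad \|z\|_\Gamma\ge\|Sh\|_\Gamma-C\omega. \tag{17}$$

*Step 2: the complete-case fit.* We have $|\langle h,x\rangle|\le\|x\|_\Gamma$ and $\|h\|_\Gamma\le\lambda_1$, so $\|Ax\|_\Gamma\le2\lambda_1\|x\|_\Gamma+C\omega$. Thus (16) with $j=1$ gives

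$$\eta h_1\|z\|_\Gamma\le3\lambda_1\|x\|_\Gamma+C\omega.$$

With (17) this proves (a), and (c) for $t=0$.

For $K\ge k_0$ we have $0\le AQ_o\le\lambda_1/2$. Solving (16) for $x$ and using (17) therefore gives

$$\langle h,x\rangle=\langle z,x\rangle\ge\frac{\eta h_1}{\lambda_1}\|z\|^2-C\omega\ge c\kappa\|Sh\|^2-C\omega. \tag{18}$$

*Step 3: the refits.* Let $g=\widehat\Gamma^{[k]}h$, so that $|g|_K\le C$ by (10). Put $T_0=\tau P+\kappa\,g\otimes h$. By (5), the operator $\widehat\Gamma_{mis}-\tau\widehat\Gamma-\kappa\,h\otimes h$ has norm at most $2\omega$. Hence

$$|(T-T_0)b|_K\le C(\omega/\lambda)\,|b|_K\qquad(b\in H). \tag{19}$$

By (8), (14) and (19),

$$|b_t+T_0^tx|_K\le C\omega,\qquad |T_0^ix|_K\le C\lambda\quad(0\le i\le t).$$

Next,

$$\lambda_1\langle v_1,g\rangle=\langle Pv_1,h\rangle+\langle(\Gamma-\widehat\Gamma)v_1,g\rangle=h_1+O(\omega\lambda^{-1/2}).$$

If $|b|_K\le C\lambda$, then $\langle h,b\rangle=O(\lambda)$ and $\langle Qv_1,b\rangle=O(\omega)$. For such $b$,

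$$\langle v_1,T_0b\rangle=\tau\langle v_1,b\rangle+\frac{\kappa h_1}{\lambda_1}\langle h,b\rangle+O(\omega). \tag{20}$$

Now $\langle v_1,x\rangle=\|x\|^2\ge0$, so the two main terms cannot cancel when $b=x$. By (18),

$$\langle v_1,T_0x\rangle\ge c\kappa^2\|Sh\|^2-C\omega. \tag{21}$$

The operator $T_0$ takes its values in the range of $P$. For $b$ in that range,

$$\langle b,\widehat\Gamma T_0b\rangle=\tau\|b\|_{\widehat\Gamma}^2+\kappa\langle h,b\rangle^2,$$

so $\|T_0b\|_{\widehat\Gamma}\ge\tau\|b\|_{\widehat\Gamma}$. On the same range the norms $\|\cdot\|_\Gamma$ and $\|\cdot\|_{\widehat\Gamma}$ are within a factor two of each other, by (9) and $\omega\le c_1\lambda$. Thus $\|T_0^tx\|_\Gamma\ge c\tau^{t-1}\|T_0x\|_\Gamma$, and (21) proves (b).

In case (c), the identity $(\widehat\Gamma-\lambda_{j_*})Pv_{j_*}=P(\widehat\Gamma-\Gamma)v_{j_*}$ and the choice of $M$ give $\|Pv_{j_*}\|\le C\omega/\lambda$. For $b=Pb$ with $|b|_K\le C\lambda$, it follows that $\langle h,b\rangle=h_1\langle v_1,b\rangle+O(\omega)$. Then (20) becomes

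$$\langle v_1,T_0b\rangle=(\tau+\kappa/2)\langle v_1,b\rangle+O(\omega).$$

Apply this $t-1$ times, starting from (21) with $\|Sh\|^2=\lambda_{j_*}/2$. This proves (c). ∎

### 4.6. Proof of Corollary 2.2 and Proposition 2.3

Put $k_1=n^{1/(2s+1)}$ and $k_2=(nr^{2t+2})^{1/(2a+1)}$. When $K=k$, the right-hand side of (6) is at least $\max(k_1,k_2)/n$. It is of this order for $k\asymp\max(k_1,k_2)$. This proves (7), and the threshold is the condition $k_2=O(k_1)$. In part (ii), $k\le K$ for large $n$ because $2s>1$, and $K^{-2a}\le1/n$. This proves the corollary.

In the setting of the proposition, the event $\{\omega\le(1-\rho_0)\lambda_K/2\}$ has probability tending to one. On this event, (9) holds for all $l\le K$ by Weyl's inequality. The proof of Lemma 4.2 uses only these inequalities and the first two moments of $\varepsilon$. Markov's inequality completes the proof. ∎

### 4.7. Proof of Theorem 2.4

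Changing the sign of $v_1$ if necessary, we take $w_1>0$. By (A.4),

$$\|Sh\|_\Gamma\asymp k^{-a-\gamma},\qquad \|Sh\|^2\asymp k^{-a-2\gamma}.$$

The lower bound follows as in Section 4.1, using parts (a) and (b) of Lemma 4.4.

For the upper bound, keep the notation of Section 4.5. By Lemmas 4.1 and 4.2, it suffices to show that on $\mathcal E$

$$|b_0|_k\le C(k^{-s}+\lambda k^{-\gamma}+\omega), \tag{22}$$

$$|b_t|_k\le C(k^{-s}+\lambda k^{-2\gamma}+\sqrt k\,\omega)\qquad(t\ge1). \tag{23}$$

*Proof of (22).* If $\omega>\lambda$, this follows from (13). Otherwise apply (11) with $B=A$, choosing $\nu<1-\eta$. For $u\in\operatorname{span}(v_1,\dots,v_J)$ we obtain

$$\|Q_ou\|\le(1-\nu)^{-1}\big(\eta\|z\|+C\omega\lambda^{-1/2}\big)\|\Gamma^{-1/2}u\|. \tag{24}$$

First take $u=\sum_{j\le J}h_jv_j$. Then $\|\Gamma^{-1/2}u\|\le1$ and $\|h-u\|\le C\lambda^{1/2}k^{-\gamma}$. Since $\|z\|\le\|Q_ou\|+\|h-u\|$ and $\eta/(1-\nu)<1$, we can solve for $\|z\|$:

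$$\|z\|\le C\lambda^{1/2}(k^{-\gamma}+\omega/\lambda). \tag{25}$$

Now apply (24) to the projection of $\theta$. Together with (10), (12) and (25), this gives (22).

*Proof of (23).* By (8), (13) and (14), it is enough to bound $|Tb_0|_k$ by the right-hand side of (23). Let $c_3$ be a small constant. If $\omega>c_3\lambda/k$, then $\lambda k^{-\gamma}\le C\sqrt k\,\omega$ because $\gamma\ge1/2$, and (22) suffices. So assume that $\omega\le c_3\lambda/k$.

Choose an integer constant $m_0$ with $\lambda_{m_0j}\le\lambda_j/2$ for all $j$. By convexity,

$$\lambda_j-\lambda_{j+1}\ge\frac{\lambda_j-\lambda_{m_0j}}{m_0j}\ge cj^{-a-1}.$$

Summing, we get $d_j:=\lambda_j-\lambda_{k+1}\ge c\lambda_j(k+1-j)/k$ for $j\le k$. Splitting the first sum below at $j=k/2$ and using $\gamma\ge1/2$, we obtain

$$\sum_{j\le k}\frac{\lambda_jh_j^2}{d_j^2}\le C\sum_{j\le k}\frac{k^2w_j^2}{(k+1-j)^2}\le C,\qquad \sum_{j\le k}\frac{\lambda_j}{d_j^2}\le\frac{Ck^2}{\lambda}. \tag{26}$$

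Since $A\le\Gamma+C\omega I$, we have $\|AQ_o\|\le\lambda_{k+1}+C\omega$. For $c_3$ small, (16) therefore gives

$$\|Q_ov_j\|\le C(|h_j|\,\|z\|+\omega)/d_j\qquad(j\le k).$$

Let $\Pi$ be the projection onto $\operatorname{span}(v_1,\dots,v_k)$, and let $\widehat v_j$ be the eigenfunctions of $\widehat\Gamma$. We have $|\widehat\lambda_j-\lambda_j|\le\omega\le d_j/2$ and

$$(\widehat\lambda_j-\Gamma)(I-\Pi)\widehat v_j=(I-\Pi)(\widehat\Gamma-\Gamma)\widehat v_j.$$

Hence $\|(I-\Pi)\widehat v_j\|\le2\omega/d_j$ for $j\le k$.

Write $Pb_0=P\Pi b_0+P(I-\Pi)b_0$ and recall that $b_0=Q_ob_0$. By (9) and (26),

$$|Pb_0|_k^2\le C\sum_{j\le k}\Big(\lambda_j\langle Q_ov_j,b_0\rangle^2+\widehat\lambda_j\langle(I-\Pi)\widehat v_j,b_0\rangle^2\Big)\le C\Big(\|z\|^2+\frac{k^2\omega^2}{\lambda}\Big)\|b_0\|^2 .$$

Also $|\langle h,b_0\rangle|\le\|z\|\,\|b_0\|$ and $\|b_0\|\le\lambda^{-1/2}|b_0|_k$. With (19) and (25), these bounds give

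$$|Tb_0|_k\le C(k^{-\gamma}+k\omega/\lambda)\,|b_0|_k .$$

Inserting (22) and using $k\omega/\lambda\le c_3$, we find

$$|Tb_0|_k\le C(k^{-s}+\lambda k^{-2\gamma}+k^{1-\gamma}\omega+\omega).$$

As $\gamma\ge1/2$, this proves (23). ∎

### 4.8. Proof of Theorem 2.5

Let $m\in[k_0,n]$ be an integer. With probability at least $1/2$, the event $\mathcal E$ occurs together with the following three bounds.

- $\omega\le C/\sqrt n$, by Markov's inequality.
- $\|N_t\|_\Gamma\le C\sqrt{m/n}$ for all $k\le m$. Indeed, $\|V_1\|$ and $\|V_2\|$ in (15) are nondecreasing in $k$, and their second moments at $k=m$ are at most $\sigma^2m/n$.
- $\ell_t\ge ck/n$ for all $k\in[k_0,n]$, by Lemma 4.3 and a union bound.

The third bound already gives $\mathbb E\min_k\ell_t\ge c/n$. Suppose in addition that on $\mathcal E$

$$\|b_t\|_\Gamma\ge C_2\sqrt{m/n}-C\omega\qquad(k_0\le k\le m), \tag{27}$$

with $C_2$ large enough. The first two bounds then give $\ell_t\ge m/n$ for $k\le m$, and the third gives $\ell_t\ge cm/n$ for $k>m$. So $\mathbb E\min_k\ell_t\ge cm/n$.

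In the setting of Theorem 2.1, take $m=\lfloor c_4(nr^{2t+2})^{1/(2a+1)}\rfloor$. If $m<k_0$, the bound $c/n$ suffices. Otherwise use the mechanism of Section 4.1 with $j_*=Mm+1$. Since

$$r^{t+1}m^{-a}\ge c_4^{-a-1/2}\sqrt{m/n},$$

Lemma 4.4(c) gives (27) when $c_4$ is small enough.

In the setting of Theorem 2.4, parts (a) and (b) of Lemma 4.4 give $\|b_t\|_\Gamma\ge ck^{-\bar s_t}-C\omega$. So (27) holds with $m=\lfloor c_4n^{1/(2\bar s_t+1)}\rfloor$ and $c_4$ small enough. ∎

## References

[1] Bauer, F., Pereverzev, S. and Rosasco, L., On regularization algorithms in learning theory, Journal of Complexity, 23 (2007) 52–72.

[2] Bhatia, R., Matrix Analysis. Springer, New York, 1997.

[3] Cardot, H., Ferraty, F. and Sarda, P., Functional linear model, Statistics and Probability Letters, 45 (1999) 11–22.

[4] Crambes, C., Daayeb, C., Gannoun, A. and Henchiri, Y., Functional linear model with partially observed covariate and missing values in the response, Journal of Nonparametric Statistics, 35 (2023) 172–197.

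[5] Crambes, C. and Henchiri, Y., Regression imputation in the functional linear model with missing values in the response, Journal of Statistical Planning and Inference, 201 (2019) 103–119.

[6] Crambes, C. and Mas, A., Asymptotics of prediction in functional linear regression with functional outputs, Bernoulli, 19 (2013) 2627–2651.

[7] Davidson, K. R. and Szarek, S. J., Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, Amsterdam, 2001, 317–366.

[8] Dempster, A. P., Laird, N. M. and Rubin, D. B., Maximum likelihood from incomplete data via the EM algorithm, Journal of the Royal Statistical Society B, 39 (1977) 1–38.

[9] Fan, J., Guo, Z.-C. and Shi, L., Spectral algorithms under covariate shift, arXiv:2504.12625 (2025).

[10] Febrero-Bande, M., Galeano, P. and González-Manteiga, W., Estimation, imputation and prediction for the functional linear model with scalar response with responses missing at random, Computational Statistics and Data Analysis, 131 (2019) 91–103.

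[11] Hall, P. and Horowitz, J. L., Methodology and convergence rates for functional linear regression, The Annals of Statistics, 35 (2007) 70–91.

[12] Healy, M. and Westmacott, M., Missing values in experiments analysed on automatic computers, Applied Statistics, 5 (1956) 203–206.

[13] Koltchinskii, V. and Lounici, K., Concentration inequalities and moment bounds for sample covariance operators, Bernoulli, 23 (2017) 110–133.

[14] Little, R. J. A., Regression with missing X's: a review, Journal of the American Statistical Association, 87 (1992) 1227–1237.

[15] Ma, C., Pathak, R. and Wainwright, M. J., Optimally tackling covariate shift in RKHS-based nonparametric regression, The Annals of Statistics, 51 (2023) 738–761.

[16] Meister, A., Asymptotic equivalence of functional linear regression and a white noise inverse problem, The Annals of Statistics, 39 (2011) 1471–1495.

[17] Wang, K., Pseudo-labeling for kernel ridge regression under covariate shift, arXiv:2302.10160 (2023).
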